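\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mh}{\hat{\mu}}
\newcommand{\sm}{\bar{\sigma}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Analysis for Gaussian Bandits\\ with Side Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian bandits in which every play yields a noisy observation of every arm, with noise levels given by a known matrix. Atsidakou, Papadigenopoulos, Caramanis, Sanghavi, and Shakkottai gave an LP-based algorithm for this problem, with a finite-time regret bound that is asymptotically optimal up to a constant factor. We give a short, self-contained proof of their bound, for the same algorithm and with a smaller additive constant. We cut the run at the last round in which the algorithm follows an inaccurately estimated LP. A maximal inequality bounds all exploration before the cut, and a single deterministic count bounds all exploration after it.
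\end{abstract}

\section{Introduction}

In stochastic online learning, a player repeatedly chooses one of $K$ arms and tries to earn nearly as much as the best arm would. The price of learning depends on what a play reveals. Under \emph{bandit feedback} \cite{LR85}, the only way to learn about an arm is to play it. Under \emph{graph-structured feedback} \cite{MS11}, playing a neighbor serves equally well, so a poor arm may be worth playing for what it says about the others.

Wu, Gy\"orgy, and Szepesv\'ari \cite{WGS15} introduced a Gaussian model that contains both settings. Each pair of arms has its own noise level, which determines how well a play of the first measures the second. Their algorithms require all finite noise levels to be equal. Atsidakou et al.\ \cite{APC22} removed this restriction. Their algorithm mixes greedy play with two kinds of exploration: one follows the solution of an estimated linear program (LP), and the other improves the estimates on which that LP is built. Their main theorem bounds its regret for every noise matrix and every horizon.

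Much of the proof of that theorem is spent on the interaction between the two kinds of exploration. An inaccurate LP causes wasted rounds. These advance the exploration counter, which triggers more uniform exploration, which advances the counter again. We show that this interaction need not be tracked.

\subsection{Our Contributions}

We reprove the main theorem of \cite{APC22} at full strength (Theorem~\ref{thm:main}). The only outside result we use is Ville's inequality. The argument differs from the original in three ways.

\textbf{One cut in time.} The original proof sorts the rounds into five classes by means of four families of events, and substitutes the bounds for three of the classes into the bound for a fourth. It counts inaccurate LP rounds with a separate stopping time for each value of the exploration counter. We look only at the \emph{last} inaccurate LP round. If much exploration precedes it, then some estimate is wrong despite many samples. One tail bound therefore pays for all exploration up to that round, of both kinds.

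\textbf{One count for both kinds of exploration.} The original proof controls uniform exploration through a pigeonhole proposition on the least-observed arm and a counting lemma built on it, and it treats LP rounds in a further lemma. We count rounds by the arm \emph{played}, starting from the cut. Whichever rule selects an arm for the last time, the test that triggers the rule bounds the number of earlier plays of that arm.

\textbf{One concentration inequality.} The original proof develops two stopping-time inequalities and derives a confidence bound from the first. We need only the maximal form of the second (Lemma~\ref{lem:max}).

The complete proof consists of Lemma~\ref{lem:max} and Section~\ref{sec:analysis}. It also yields the asymptotic guarantee for every exploration parameter $\alpha>1$, where \cite{APC22} requires $\alpha>4$.

\subsection{Related Work}

Side observations were introduced by \cite{MS11} for adversarial rewards. For stochastic rewards, \cite{CKLB12} analyzed variants of UCB, and \cite{BES14} gave an LP lower bound. The idea of tracking an estimated LP with the help of forced exploration appears in \cite{MCP14}. It was brought to side observations by \cite{WGS15}, who introduced the sublinear, subadditive exploration schedule used here. Related algorithms handle general structured bandits \cite{CMP17} and probabilistic feedback graphs \cite{LCWL20}.

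The closest works are \cite{WGS15} and \cite{APC22}, and the latter contains the only earlier proof we know of the bound for general matrices. We keep several of its steps: the reduction of a greedy mistake to a large estimation error, the discretization of the weighted sample count (``peeling''), the bound on accurate LP rounds through the last play of an arm, and the absorption of a sublinear term at the end of the count.

Our other tools also have precedents. Splitting a run at a random time after which estimates stay accurate is a classical device. In particular, \cite{HLS20} use such a time, and bound the number of exploration rounds before it, in their asymptotic analysis of an algorithm for linear contextual bandits. Lemma~\ref{lem:max} is a standard martingale inequality; see \cite{dlP99,HRMS20}. What we add is the count by played arm, restarted at the cut, which turns these tools into the exact finite-time bound.

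\section{Problem Definition}

\paragraph{Model.} There are $K\ge2$ arms with unknown means $\mu=(\mu_1,\dots,\mu_K)$, and a known matrix $\mathbf{\Sigma}=(\sigma_{i,j})_{i,j\in[K]}$. In round $t$ the player picks an arm $i_t$. Given the past and $i_t$, it then observes independent samples $X_{j,t}\sim\mathcal N(\mu_j,\sigma_{i_t,j}^2)$ for $j\in[K]$, and earns $X_{i_t,t}$. An infinite entry means that the sample is not observed, and such samples receive weight $1/\infty=0$ below. With gaps $\Delta_i(\mu)=\max_j\mu_j-\mu_i$, the regret after $T$ rounds is
\[
R_T(\mu)=\E\Big[\sum_{t=1}^T\Delta_{i_t}(\mu)\Big].
\]

\paragraph{Technical notation.} We write $i^*(\mu)$ for the first arm of largest mean, $\Delta_{\min}(\mu)$ for the smallest positive gap, and $\Delta_{\max}$ for the largest gap of the true mean vector. Let $N_j(t)$ count the plays of arm $j$ before round $t$, and put
\[
\zeta_i(t)=\sum_{j\in[K]}\frac{N_j(t)}{\sigma_{j,i}^2},\qquad
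\sigma_i^{\min}=\min_{j\in[K]}\sigma_{j,i},\qquad
\sm=\max_{i\in[K]}\sigma_i^{\min}.
\]
We call $\zeta_i(t)$ the \emph{weighted number of samples} of arm $i$. Arm $j$ is a \emph{best observer} of arm $i$ if $\sigma_{j,i}=\sigma_i^{\min}$. We take $0<\sigma_i^{\min}<\infty$ for all $i$, so that the estimator below is defined. The two boundary values need only conventions, given in Appendix~\ref{app:boundary}.

\section{Maximum-Likelihood Estimator and a Concentration Bound}

As in \cite{APC22}, each mean is estimated by inverse-variance weighting:
\[
\mh_i(t)=\frac1{\zeta_i(t)}\sum_{\tau<t}\frac{X_{i,\tau}}{\sigma_{i_\tau,i}^2}.
\]
We bound its error in all rounds at once, using the following classical inequality.

\begin{fact}[Ville \cite{Vil39}]\label{fact:ville}
If $(G_t)_{t\ge1}$ is a nonnegative martingale with $G_1=1$, then $\Pr[\exists t: G_t\ge a]\le1/a$ for every $a>0$.
\end{fact}

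\begin{lemma}\label{lem:max}
For every policy, every arm $i$, and all $r,x>0$,
\[
\Pr\big[\exists t:\ \zeta_i(t)\ge r\ \text{ and }\ |\mh_i(t)-\mu_i|\ge x\big]\le 2e^{-rx^2/2}.
\]
\end{lemma}

\begin{proof}
Let $W_t=\sum_{\tau<t}(X_{i,\tau}-\mu_i)/\sigma_{i_\tau,i}^2$. Given the past and $i_t$, the increment $W_{t+1}-W_t$ is a centered Gaussian of variance $\zeta_i(t+1)-\zeta_i(t)$. Hence the two processes $\exp(\pm xW_t-x^2\zeta_i(t)/2)$ are nonnegative martingales starting at $1$. In a round $t$ as in the statement we have $|W_t|\ge x\zeta_i(t)$, so one of them is at least $e^{x^2\zeta_i(t)/2}\ge e^{rx^2/2}$. Apply Fact~\ref{fact:ville} to each.
\end{proof}

\section{Asymptotic Regret: The Benchmark LP}

For a mean vector $\mu$ with a unique best arm, let $C(\mu)$ be the set of $c\in\mathbb R_{\ge0}^K$ such that
\begin{equation}\label{eq:constraints}
\sum_{j\in[K]}\frac{c_j}{\sigma_{j,i}^2}\ \ge\
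\begin{cases}
2/\Delta_i^2(\mu) & \text{for every } i\ne i^*(\mu),\\[2pt]
2/\Delta_{\min}^2(\mu) & \text{for } i=i^*(\mu).
\end{cases}
\end{equation}
Let $c^*(\mu)$ be a minimizer of $\sum_jc_j\Delta_j(\mu)$ over $C(\mu)$, selected by any fixed measurable rule.

The value of this LP is the benchmark for the regret. By \cite[Section~4]{APC22}, a policy whose regret is $o(T^p)$ on every instance and for every $p>0$ satisfies
\[
\liminf_{T\to\infty}\frac{R_T(\mu)}{\log T}\ge\sum_{j\in[K]}\Delta_j(\mu)c_j^*(\mu).
\]
We quote this separate result only to interpret the upper bound. No proof below uses it.

\section{Algorithm and Regret Analysis}

\subsection{Description of the Algorithm and Main Results}

We recall Algorithm~1 of \cite{APC22}. It has parameters $\alpha$ and $\gamma\in(0,1)$, and uses the increasing, subadditive schedule
\[
\beta(x)=\frac{x^\gamma}{2\sm^2}.
\]
Rounds in Case B or Case C below are \emph{exploration rounds}, and $n_e(t)$ is the number of exploration rounds before round $t$. In particular, $n_e(K+1)=0$.

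\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1} \cite{APC22}\textbf{.} In each round $t=1,\dots,K$, play a best observer of arm $t$. In each round $t>K$, follow the first case that applies.
\begin{description}
\item[Case A (greedy exploitation).] If $\frac{1}{4\alpha\log t}\big(N_1(t),\dots,N_K(t)\big)\in C(\mh(t))$, play $i^*(\mh(t))$.
\item[Case B (uniform exploration).] If $\min_i\zeta_i(t)<\beta(n_e(t))/K$, play a best observer of an arm attaining the minimum.
\item[Case C (LP-dictated exploration).] Otherwise, play any arm $j$ that satisfies $N_j(t)<4\alpha\,c_j^*(\mh(t))\log t$.
\end{description}
\end{minipage}}
\end{center}

Along each of the countably many finite sequences of plays, the estimates are independent Gaussians. So almost surely they never tie, and the estimated LP is defined. A suitable arm exists in Case C, because otherwise the vector tested in Case A would dominate $c^*(\mh(t))$ and hence be feasible.

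\paragraph{Main results.} The guarantee is stated in terms of LP solutions near the true means.

\begin{definition}[\cite{WGS15,APC22}]
For $\epsilon>0$ and $j\in[K]$, let $c_j^*(\mu,\epsilon)=\sup\{c_j^*(\mu'):\|\mu'-\mu\|_\infty\le\epsilon\}$, where $\mu'$ ranges over vectors for which the LP is defined.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\alpha>4$, $\gamma\in(0,1)$, and $\epsilon>0$. For every instance $(\mu,\mathbf\Sigma)$ and every horizon $T$, Algorithm~1 has regret
\begin{align*}
R_T(\mu)\le{}&\Big(2K+\frac{4K}{\alpha-4}+1\Big)\Delta_{\max}
+2\Delta_{\max}K\sum_{\tau\in[T]}\exp\Big(-\frac{\tau^\gamma\epsilon^2}{4K\sm^2}\Big)\\
&+\Delta_{\max}\Big(4\alpha\sum_{j\in[K]}c_j^*(\mu,\epsilon)\log T+K\Big)^{\gamma}
+4\alpha\sum_{j\in[K]}\Delta_j(\mu)\,c_j^*(\mu,\epsilon)\log T.
\end{align*}
\end{theorem}

The theorem of \cite{APC22} has the larger constant $2K+\frac{8K}{\alpha-4}+2$ in the first term and is otherwise identical.\footnote{The appendix of the arXiv version of \cite{APC22} charges inaccurate LP rounds twice, and omits the factor $2$ of a two-sided tail bound in its final estimate for them. With that factor restored, it gives $4\Delta_{\max}K$ in the second term, as in \cite{WGS15}. We charge these rounds once and obtain the stated coefficient $2\Delta_{\max}K$.} The asymptotic consequence, derived in Appendix~\ref{app:cor}, holds for a wider range of $\alpha$.

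\begin{corollary}\label{cor:asymptotic}
Let $\alpha>1$ and $\gamma\in(0,1)$, and let $\epsilon>0$ be such that every $c_j^*(\mu,\epsilon)$ is finite. Then Algorithm~1 satisfies
\[
\limsup_{T\to\infty}\frac{R_T(\mu)}{\log T}\le4\alpha\sum_{j\in[K]}\Delta_j(\mu)\,c_j^*(\mu,\epsilon).
\]
If $c^*$ is continuous at $\mu$, the same bound holds with $c_j^*(\mu)$ in place of $c_j^*(\mu,\epsilon)$.
\end{corollary}

\subsection{Regret Analysis}\label{sec:analysis}

We now prove Theorem~\ref{thm:main}. The first $K$ rounds cost at most $K\Delta_{\max}$, so assume $T>K$. Put
\[
b_j=4\alpha\,c_j^*(\mu,\epsilon)\log T,\qquad M=K+\sum_{j\in[K]}b_j .
\]
We may assume that $M$ is finite, since otherwise there is nothing to prove.

Let $s$ be the last round in $[T]$ that falls in Case C and has $\|\mh(s)-\mu\|_\infty>\epsilon$. If there is no such round, let $s=K+1$. Put $L=n_e(s)$. Either the test of Case B failed in round $s$, or $L=0$. In both cases,
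\begin{equation}\label{eq:cut}
\zeta_i(s)\ge\beta(L)/K\qquad\text{for every arm } i.
\end{equation}
Call an exploration round $t\le T$ \emph{early} if $t\le s$, and \emph{late} otherwise.

\paragraph{Early exploration rounds.} There are at most $L+1$ of these. If $L\ge\tau\ge1$, then in round $s$ some arm $i$ has $|\mh_i(s)-\mu_i|>\epsilon$, although $\zeta_i(s)\ge\beta(\tau)/K$ by \eqref{eq:cut}. Lemma~\ref{lem:max} covers all rounds at once, so it applies even though $s$ need not be a stopping time. A union bound over the arms gives
\begin{equation}\label{eq:early}
\E[L]=\sum_{\tau\in[T]}\Pr[L\ge\tau]\le2K\sum_{\tau\in[T]}\exp\Big(-\frac{\tau^\gamma\epsilon^2}{4K\sm^2}\Big).
\end{equation}

\paragraph{Late exploration rounds.} Suppose that there are $m$ of these, of which $m_j$ play arm $j$. We claim that
\begin{equation}\label{eq:count}
m_j\le1+b_j+\frac{m^\gamma}{2K}\qquad\text{for every arm } j.
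\end{equation}
Assume $m_j\ge1$, and let $t$ be the last late round that plays $j$. The other $m_j-1$ such rounds lie strictly between $s$ and $t$, and $n_e(t)\le(L+1)+(m-1)=L+m$.

If round $t$ is in Case C, then $\|\mh(t)-\mu\|_\infty\le\epsilon$ because $t>s$. Hence $m_j-1\le N_j(t)<b_j$.

If round $t$ is in Case B, then $j$ is a best observer of an arm $i$ with $\zeta_i(t)<\beta(L+m)/K$. Every play of $j$, whichever case caused it, adds at least $1/\sm^2$ to $\zeta_i$. By \eqref{eq:cut} and subadditivity,
\[
\frac{m_j-1}{\sm^2}\le\zeta_i(t)-\zeta_i(s)<\frac{\beta(L+m)-\beta(L)}{K}\le\frac{\beta(m)}{K}=\frac{m^\gamma}{2K\sm^2}.
\]
This proves \eqref{eq:count}.

Since $m$ is a nonnegative integer, summing \eqref{eq:count} over $j$ gives $m\le M+m^\gamma/2\le M+m/2$. Thus $m\le2M$, and so $m^\gamma/2\le M^\gamma$. By \eqref{eq:count} again, the late rounds cost
\begin{equation}\label{eq:late}
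\sum_{j\in[K]}\Delta_j(\mu)\,m_j\le\Delta_{\max}(K+M^\gamma)+\sum_{j\in[K]}\Delta_j(\mu)\,b_j .
\end{equation}

\paragraph{Exploitation rounds.} Let $p_t$ be the probability that round $t>K$ is in Case A and plays a suboptimal arm. Suppose that this happens. Let $j$ be the arm played, let $k$ be an optimal arm, and put $d=\mh_j(t)-\mh_k(t)$, so that $d=\Delta_k(\mh(t))\ge\Delta_{\min}(\mh(t))$. By \eqref{eq:constraints}, the test of Case A makes both $\zeta_j(t)$ and $\zeta_k(t)$ at least $8\alpha\log t/d^2$. Since $\mu_j<\mu_k$, some $i\in\{j,k\}$ has
\[
|\mh_i(t)-\mu_i|\ge d/2\ge\sqrt{2\alpha\log t/\zeta_i(t)}.
\]
Fix $q>1$. The initialization ensures that $1\le(\sigma_i^{\min})^2\zeta_i(t)<t$. Hence $r\le\zeta_i(t)<qr$ for one of the $\lceil\log_qt\rceil$ numbers $r=q^\ell/(\sigma_i^{\min})^2$ with integer $0\le\ell<\log_qt$. For this $r$, the error is at least $x=\sqrt{2\alpha\log t/(qr)}$. Lemma~\ref{lem:max} and a union bound over $i$ and $\ell$ yield
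\begin{equation}\label{eq:greedy}
p_t\le2K\lceil\log_qt\rceil\,t^{-\alpha/q}.
\end{equation}
Taking $q=2$ and using $\lceil\log_2t\rceil\le t$, we get
\begin{equation}\label{eq:greedysum}
\sum_{t>K}p_t\le2K\int_1^\infty u^{1-\alpha/2}\,du=\frac{4K}{\alpha-4}.
\end{equation}

\paragraph{Total regret.} Charge $\Delta_{\max}$ to each initial round, each greedy mistake, and each early round, and use \eqref{eq:late} for the late rounds. This gives
\begin{equation}\label{eq:total}
R_T(\mu)\le\Delta_{\max}\Big(2K+1+\sum_{t>K}p_t+\E[L]+M^\gamma\Big)+\sum_{j\in[K]}\Delta_j(\mu)\,b_j .
\end{equation}
Substituting \eqref{eq:early} and \eqref{eq:greedysum} proves Theorem~\ref{thm:main}. \qed

\section*{Conclusion and Further Directions}

We have derived the regret bound of \cite{APC22} from one maximal inequality and one count. The two parts separate because, at the last inaccurate LP round, the algorithm has already met its uniform exploration requirement. Only the later growth of that requirement remains to be paid for, and subadditivity bounds this growth independently of the past.

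Corollary~\ref{cor:asymptotic} still leaves a factor $4\alpha>4$ between the upper and lower bounds, which comes from the threshold in Case A. One may ask whether an equally short analysis reaches the factor $1$ with a sharper test. Another question is whether the count \eqref{eq:count} adapts to probabilistic feedback \cite{LCWL20}, where the information gained from a play is itself random.

\appendix

\section{Algorithm and Regret Analysis: Omitted Details}

\subsection{Proof of Corollary~\ref{cor:asymptotic}}\label{app:cor}

Section~\ref{sec:analysis} uses $\alpha>4$ only in \eqref{eq:greedysum}. For $\alpha>1$, the choice $q=\sqrt\alpha$ in \eqref{eq:greedy} shows that $\sum_tp_t$ is finite. By \eqref{eq:early}, $\E[L]$ is bounded uniformly in $T$. Also $M^\gamma=o(\log T)$. Dividing \eqref{eq:total} by $\log T$ gives the first claim. The algorithm does not depend on $\epsilon$, so letting $\epsilon\to0$ afterwards gives the second. \qed

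\subsection{Boundary Noise Levels}\label{app:boundary}

If some $\sigma_i^{\min}$ is infinite, then $\sm=\infty$. The second term in Theorem~\ref{thm:main} then equals $2KT\Delta_{\max}$, and the bound holds for any policy.

If $\sigma_i^{\min}=0$ for some arms (with $\sm>0$, so that $\beta$ is defined), the initialization reveals their means. For such an arm we set $\mh_i(t)=\mu_i$ and $\zeta_i(t)=\infty$ for $t>K$. It never attains the minimum in Case B and never has an estimation error, so it is left out of the union bounds in \eqref{eq:early} and \eqref{eq:greedy}. Arms with different means still have different estimates almost surely, so $d>0$ in the exploitation step. The rest of the proof is unchanged.

\end{document}
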